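# Stabilizing a linear system with phone calls whose delays are chosen by an adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a scalar linear plant with growth rate $a$ and a bounded disturbance, controlled through the timing of empty, instantly acknowledged calls. The delays are arbitrary, subject to a peak bound $\gamma$ and to an average budget $\bar s$ that may be overdrawn by a burst $\sigma$. We find the stabilization threshold $C_0(\bar s,\gamma)$ explicitly. If $a<C_0$, one deterministic policy, which uses the acknowledgments to choose its waiting times, keeps the state bounded for every $\sigma$. If $a>C_0$, no policy has a finite worst-case bound once $\sigma$ is large. The threshold equals $(\ln 2)/\gamma$ when $\bar s=\gamma$. When $\gamma=\infty$ it equals $1/(e\bar s)$, the timing capacity under independent exponential delays. For $\gamma=\infty$ we also find the optimal exponent of the overshoot caused by a large burst and the leading correction to the threshold at finite $\sigma$, and we show that encoders that ignore the acknowledgments fail as soon as $a\bar s\ge 1/3$.

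**Index terms:** Timing channel, zero-error capacity, adversarial delay, control with communication constraints.

## I. INTRODUCTION

In a networked feedback loop, the arrival times of packets can inform the controller even when the packets are empty. Khojasteh, Franceschetti and Ranade [1] isolated this effect using the telephone signaling channel of Anantharam and Verdú [2]. They consider an undisturbed scalar plant with growth rate $a$ and i.i.d. exponential delays $S$. They find that the state can be driven to zero in probability if $a\,\mathbb E(S)<1/e$, and that it cannot if $a\,\mathbb E(S)>1/e$. Their scheme uses a random codebook, and they leave open disturbances, other delay laws, vector plants and tractable decoding. They also contrast $1/e$ with the critical value $a\gamma=\ln2$ that arises in event-triggered control when delays are bounded by $\gamma$ [4].

We ask how far this result can be strengthened. One might expect a guarantee on every trajectory to cost capacity, since such guarantees are governed by zero-error notions [5], [6]. We show that a bound on the average delay alone gives the same constant $1/e$, even when the delays are picked with full knowledge of the state and the policy. Adding a peak bound gives one formula that has $1/e$ and $\ln2$ as its endpoints. Unlike the sensor in [1], ours uses the acknowledgments for coding, and we prove that this is necessary near the threshold $1/e$.

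**Table I. Delay models and guarantees.**

| Work | Delays | Disturbance | Guarantee | Threshold |
|---|---|---|---|---|
| [1] | i.i.d. exponential | none | $X(t)\to0$ in probability | $1/(e\,\mathbb E(S))$ |
| [3] | ergodic plus jamming, total mean $\bar s$ | no plant | vanishing block error, random codes | $1/(e\bar s)$ achievable |
| This paper | arbitrary; average $\bar s$, peak $\gamma$, finite burst | bounded | every trajectory bounded | $C_0(\bar s,\gamma)$ |

The closest earlier result is due to Sundaresan and Verdú [3]. They showed that the exponential-server rate remains achievable for ergodic service times and, with random codes, against a jammer whose added delay has bounded mean. Their guarantee is a vanishing block error probability. Jamming games for timing channels appear in [7], and zero-error codes for slotted channels with bounded delay in [8]. Worst-case feedback coding has been studied for finite-state additive noise [9] and for the Z-channel [10].

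Our encoder is a form of posterior matching [11], [12], and we analyze it with weights in the manner of Berlekamp [13] and of searching with lies [14]. The additional observation is that on this channel the weight stays *monotone* in the state. A bound on its mass is therefore a bound on the estimation error at every instant.

Section II sets up the model and Section III summarizes the results. Sections IV and V treat estimation and stabilization. Sections VI–VIII give comparisons, numerical values and open questions. The longer proofs are in the Appendix.

### A. Notation

We write $d^n=(d_1,\dots,d_n)$, $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. The Lebesgue measure of a set $A$ is $|A|$. Rates are in nats per second.

## II. SYSTEM AND CHANNEL MODEL

The plant is

$$\dot X(t)=aX(t)+bU(t)+V(t),\qquad |X(0)|\le L,\quad |V(t)|\le v,\tag{1}$$

where $a>0$, $b\ne0$, $L>0$ and $v\ge0$ are known, and $V$ is measurable.

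### A. The channel

The line is idle at time $\mathcal T_0=0$. After the $(n-1)$th reception the sensor waits $W_n\in[0,\infty]$ and places a call. The call arrives after a finite delay $S_n\ge0$ and is acknowledged at once. Thus

$$D_n=W_n+S_n,\qquad \mathcal T_n=D_1+\dots+D_n.$$

Let $N(t)$ count the receptions up to time $t$. Fix $0<\bar s<\infty$ and $\gamma\in[\bar s,\infty]$, and define the backlog

$$Z_0=0,\qquad Z_n=(Z_{n-1}+S_n-\bar s)^+.$$

**Definition 1.** For $\sigma\ge0$, a delay sequence is *$\sigma$-admissible* if $0\le S_n\le\gamma$ and $Z_n\le\sigma$ for all $n$.

The second condition says that any $k$ consecutive delays sum to at most $k\bar s+\sigma$. This is the leaky-bucket constraint of [16]. Tails of admissible sequences are admissible, and a finite admissible sequence can be continued with delays equal to $\bar s$.

### B. Capacity of the channel

For $\theta>0$ put

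$$m(\theta)=\int_0^\gamma e^{\theta(\bar s-s)}ds=\frac{e^{\theta\bar s}(1-e^{-\theta\gamma})}{\theta},\qquad 
C_0=\max_{\theta>0}\ \min\Big\{\theta,\frac1{m(\theta)}\Big\}.\tag{2}$$

Let $f_\theta(s)=e^{\theta(\bar s-s)}/m(\theta)$ be the truncated exponential density on $[0,\gamma]$. Its mean $\mu(\theta)$ decreases strictly to zero as $\theta$ grows, and its differential entropy is

$$h(\theta)=\ln m(\theta)+\theta(\mu(\theta)-\bar s).\tag{3}$$

For $\gamma<\infty$, let $r>0$ solve

$$e^{-r\bar s}+e^{-r\gamma}=1,\tag{4}$$

which is equivalent to $rm(r)=1$. For $\gamma=\infty$, set $r=0$ and $\mu(0)=\infty$.

**Lemma 1.** *(i) If $\mu(r)>\bar s$, then $C_0=e^{-h(\theta^*)}$, where $\mu(\theta^*)=\bar s$. (ii) If $\mu(r)\le\bar s$, then $C_0=r$. Case (ii) occurs exactly when $\bar s/\gamma\ge\rho^*$, for an absolute constant $\rho^*\approx0.414$.*

*Proof.* Since $\theta m(\theta)$ is increasing, the minimum in (2) is $\theta$ for $\theta\le r$ and $1/m(\theta)$ for $\theta\ge r$. The function $\ln m$ is convex, with derivative $\bar s-\mu(\theta)$. This gives (i) and (ii).

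For finite $\gamma$ let $p=e^{-r\gamma}$. Then $r\bar s=-\ln(1-p)$ and $r\mu(r)=1+p\ln p/(1-p)$. So (ii) holds if and only if

$$-\ln(1-p)-\frac{p\ln p}{1-p}\ge1.$$

The left side increases with $p$, as does $\bar s/\gamma=\ln(1-p)/\ln p$. Equality holds at $p\approx0.3516$. ∎

In particular, $C_0=1/(e\bar s)$ for $\gamma=\infty$, and $C_0=(\ln2)/\gamma$ for $\gamma=\bar s$.

### C. The sensor

The sensor decides causally and deterministically when to call, using the state and the past reception times. When $V\equiv0$ this gives $W_n=w_n(X(0),D^{n-1})$, and we assume that the functions $w_n$ are Borel. The sensor is *nonadaptive* if $W_n=w_n(X(0))$. This is the case in [1] once the codebook has been drawn.

### D. The controller

The input $U$ is a causal, deterministic function of the reception times. A *policy* is a sensor together with a controller, and it must produce finitely many calls in finite time. Its *worst-case peak* is the supremum of $|X(t)|$ over all times, initial states, disturbances and $\sigma$-admissible delays. We write $J(\sigma)$ for the infimum of this peak over all policies, which may depend on $\sigma$. Since the supremum covers every delay sequence, it covers an adversary who knows everything.

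## III. MAIN RESULTS

### A. Necessary condition

If $a>C_0$, then $J(\sigma)=\infty$ for large $\sigma$, even without disturbances. The adversary has two moves. It can spread the delays over a set of large volume, or it can hold a call until the next multiple of $\gamma$. The first move suffices in case (i) of Lemma 1, and a mixture of the two handles case (ii). Against a nonadaptive sensor the adversary only needs to confuse states two at a time, and for $\gamma=\infty$ it succeeds whenever $a\bar s\ge1/3$.

### B. Sufficient condition

If $a<C_0$, a single policy bounds the state by a constant times $e^{\theta\sigma}$, for some fixed $\theta$ and all $\sigma$. Both ends keep a lower bound on the state and a nonincreasing weight on the states above it. States farther from the bound call sooner. A reception rules out the states that have not yet called, and it discounts the others according to the delay they imply. Both operations preserve monotonicity.

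For $\gamma=\infty$ and $a<C_0$, this family of policies attains the optimal growth exponent of $J(\sigma)$. A refined weight locates the threshold at fixed $\sigma$ to within $O(\sigma^{-3})$.

## IV. THE ESTIMATION PROBLEM

Let $X_e$ solve (1) with $U=0$. A *scheme* consists of a sensor that observes $X_e$ and an estimate $\hat X_e(t)$ computed causally from the reception times. Its *worst-case error* is the supremum of $|X_e(t)-\hat X_e(t)|$, taken as in Section II-D. The three theorems below are proved in the Appendix.

### A. Necessary condition

**Theorem 1.** *If $a>C_0$, there is a finite $\sigma$ for which every scheme has infinite worst-case error, even when $v=0$.*

**Theorem 2.** *Let $\gamma=\infty$, $v=0$ and $a\bar s\ge1/3$. There is a finite $\sigma$ for which every scheme with a nonadaptive sensor has infinite worst-case error.*

### B. Sufficient condition

If $a<C_0$, then by (2) there are $R$ and $\theta$ with

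$$a<R\le\theta,\qquad R\,m(\theta)<1.\tag{5}$$

**Theorem 3.** *Assume (5). There is a scheme, with waiting times in a finite subset of $(0,\infty)$, such that for every initial state, disturbance and sequence of delays not exceeding $\gamma$,*

$$|X_e(t)-\hat X_e(t)|\le K\big(Le^{-(R-a)t}+v\big)\,e^{\theta Z_{N(t)+1}}\qquad(t\ge0).\tag{6}$$

*The constant $K$ depends only on $a,R,\theta,\bar s,\gamma$. If $v=0$, a variant of the scheme satisfies (6) with $Z_n$ replaced by $\tilde Z_n=\sum_{i\le n}(S_i-\bar s)$.*

## V. THE STABILIZATION PROBLEM

We pass between estimation and control as in [1, Sec. V]. Write $X=X_e+\zeta$, where

$$\zeta(t)=\int_0^te^{a(t-u)}bU(u)\,du.$$

Both ends can compute $\zeta$ from the reception times, so observing $X$ is equivalent to observing $X_e$.

### A. Necessary condition

**Theorem 4.** *If $a>C_0$, then $J(\sigma)=\infty$ for all large $\sigma$. If $\gamma=\infty$ and $a\bar s\ge1/3$, then for all large $\sigma$ every policy with a nonadaptive sensor has infinite worst-case peak. Both statements hold even when $v=0$.*

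*Proof.* Any policy gives the estimate $\hat X_e=-\zeta$, whose error is $X$. Apply Theorems 1 and 2. ∎

### B. Sufficient condition

**Theorem 5.** *Assume (5). There is a policy such that for every initial state, disturbance and sequence of delays not exceeding $\gamma$,*

$$|X(t)|\le K'\big(Le^{-(R-a)t}+v\big)\exp\Big(\theta\max_{0\le n\le N(t)+1}Z_n\Big),\tag{7}$$

*where $K'$ depends only on $a,R,\theta,\bar s,\gamma$. Hence $J(\sigma)\le K'(L+v)e^{\theta\sigma}$ for every $\sigma$. If $v=0$, a variant satisfies (7) with $\tilde Z_n$ in place of $Z_n$.*

*Proof.* Use the scheme of Theorem 3 and apply $bU=-(a+R)(\hat X_e+\zeta)$. Then

$$\dot X=-RX+(a+R)(X_e-\hat X_e)+V.$$

Now (7) follows from variation of constants, the bound (6), and $\int_0^te^{-R(t-u)}e^{-(R-a)u}du\le e^{-(R-a)t}/a$. ∎

**Corollary 1.** *Let $v=0$ and $a<C_0$. One deterministic policy drives $X(t)$ to zero exponentially fast for every sequence with $S_n\le\gamma$ and $\limsup_n\frac1n\sum_{i\le n}S_i\le\bar s$. In particular, if $a\bar s<1/e$, one policy does so almost surely for every stationary ergodic delay process with mean at most $\bar s$.*

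*Proof.* The waiting times are bounded away from zero, so $N(t)=O(t)$. Therefore $\max_{0\le n\le N(t)+1}\tilde Z_n=o(t)$, and (7) applies. The last claim follows from the ergodic theorem with $\gamma=\infty$. ∎

### C. The cost of a burst

For $0<\omega<\pi$ define

$$\Gamma(\omega)=\frac{\omega}{\sin\omega}\,e^{-\omega\cot\omega}.$$

As $\omega\to0$ we have $\Gamma(\omega)=e^{-1}(1+\omega^2/2+O(\omega^4))$.

**Theorem 6.** *Let $\gamma=\infty$.*

*(a) Suppose $a\bar s<1/e$, and let $\theta_a$ be the smaller positive root of $\theta e^{-\theta\bar s}=a$. Then*

$$\lim_{\sigma\to\infty}\frac{\ln J(\sigma)}{\sigma}=\theta_a .$$

*(b) Let $\beta=\sigma/\bar s>0$. Then $J(\sigma)<\infty$ if $a\bar s<\Gamma\big(\frac{\pi}{\beta+4}\big)$, and $J(\sigma)=\infty$ if $a\bar s>\Gamma\big(\frac{\pi}{\beta+1}\big)$. Hence, as $\beta\to\infty$,*

$$\sup\{a:J(\sigma)<\infty\}=\frac1{e\bar s}\Big(1+\frac{\pi^2}{2\beta^2}+O(\beta^{-3})\Big).$$

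**Remark 1.** Spending the whole burst on one call lets the state grow by a factor of order $e^{a\sigma}$. Since $\theta_a>a$, the adversary does exponentially better by spreading the burst over many calls. As $a\bar s\uparrow1/e$, the ratio $\theta_a/a$ tends to $e$.

### D. Vector plants

**Corollary 2.** *Consider $\dot X=\mathbf AX+\mathbf BU+V$ with $(\mathbf A,\mathbf B)$ stabilizable, the full state measured, and Euclidean bounds as in (1). Let $H$ be the sum of the positive real parts of the eigenvalues of $\mathbf A$. If $H<C_0$, then $J(\sigma)<\infty$ for every $\sigma$, using a policy that depends on $\sigma$. If $H>C_0$, then $J(\sigma)=\infty$ for all large $\sigma$.*

Theorem 6 and Corollary 2 are proved in the Appendix.

## VI. COMPARISON WITH PREVIOUS WORK

### A. Comparison with random delays

Corollary 1 keeps the constant of [1]. It removes independence, the exponential law and the random codebook, and it replaces convergence in probability by exponential convergence along each delay sequence that meets the budget. The scheme is explicit, and its $n$th update takes $O(n)$ operations on real numbers (Remark 2).

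For i.i.d. exponential delays, using the acknowledgments for coding does not increase capacity [2]. Theorems 4 and 5 show that the worst case is different. For $1/3\le a\bar s<1/e$, an adaptive sensor withstands every burst and no nonadaptive sensor does. In particular, no fixed codebook of waiting times can supply our guarantee in this range.

### B. Comparison with event-triggering strategies

In [1, Sec. VI] the difference between $1/e$ and $\ln2$ is attributed both to the notion of delay and to the communication abstraction. Here both constants are limits over all policies in one model, so the delay constraint alone accounts for the difference. The passage between them has a change of regime at $\bar s/\gamma=\rho^*$.

## VII. NUMERICAL EXAMPLE

Take $\bar s=1$. Lemma 1 gives the following values.

| $\gamma$ | 1 | 1.5 | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|---|---|
| $C_0$ | 0.693 | 0.562 | 0.481 | 0.396 | 0.376 | 0.368 |

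Let $\gamma=\infty$ and $a=0.35$. Nonadaptive sensors fail for large bursts, while adaptive sensors achieve $\ln J(\sigma)\sim\theta_a\sigma$ with $\theta_a\approx0.717$. For $\sigma=10$, Theorem 6(b) places the critical growth rate between $0.377$ and $0.384$.

## VIII. CONCLUSION AND OUTLOOK

With instantaneous acknowledgments and exact clocks, $C_0$ is the threshold for worst-case stabilization by timing alone, when every finite burst must be tolerated. Without a peak bound, it coincides with the threshold for independent exponential delays.

We have not settled the boundary case $a=C_0$ in general. The exact threshold at fixed $\sigma>0$ also remains open, as does the exact threshold for nonadaptive sensors, for which $1/(3\bar s)$ is only an upper bound.

## APPENDIX

### A. Proof of Theorem 1

Set $V\equiv0$ and suppose that a scheme has worst-case error $E<\infty$ for a given $\sigma$. An initial state $x$ and a history $d^n$ imply the delays $s_i=d_i-w_i(x,d^{i-1})$. Let $A(d^n)$ be the set of $x\in[-L,L]$ whose implied delays are $\sigma$-admissible. All these states give the same estimate at time $\sum_id_i$. Therefore

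$$e^{a\sum_id_i}\,|A(d^n)|\le2E.\tag{8}$$

At most one point of $A(d^n)$ has $w_{n+1}=\infty$, because two such points would diverge while sharing one estimate forever. Replacing all infinite values of the $w_i$ by zero thus adds at most $n$ points to $A(d^n)$, and (8) remains true. So we may assume that the $w_i$ are finite.

**Lemma 2.** *Fix a history and a Borel set $A\subseteq[-L,L]$.*

*(a) Let $\mathcal B\subset[0,\infty)^k$ be bounded and Borel. There is a continuation of the history by $k$ receptions, of total duration $\tau$, such that the set $A'$ of those $x\in A$ whose new implied delays lie in $\mathcal B$ satisfies*

$$e^{a\tau}|A'|\ge a^k|\mathcal B|\,|A|.$$

*(b) Let $\gamma<\infty$. There is a continuation by one reception, of duration $\tau$, such that the set $A'$ of those $x\in A$ whose new implied delay lies in $(0,\gamma]$ satisfies*

$$e^{a\tau}|A'|\ge(e^{a\gamma}-1)|A|.$$

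*Proof.* (a) Write $d\in[0,\infty)^k$ for the continuation. For fixed $x$, the map from $d$ to the implied delays translates each coordinate by a function of the earlier ones, so it preserves volume. By Fubini's theorem, the integral of $|A'(d)|$ over $d$ is $|\mathcal B||A|$. The function $a^ke^{-a\sum d_i}$ is a probability density on $[0,\infty)^k$. Hence $|A'(d)|\ge|\mathcal B||A|\,a^ke^{-a\sum d_i}$ for some $d$.

(b) The continuations $\tau=j\gamma$, $j\ge1$, partition $A$ according to the interval $[(j-1)\gamma,j\gamma)$ that contains the waiting time. The claim follows because $\sum_{j\ge1}(e^{a\gamma}-1)e^{-aj\gamma}=1$. ∎

Let $\mathcal S_n$ be the set of $\sigma$-admissible sequences of length $n$. Lemma 2(a) and (8) give

$$E\ge L\,a^n|\mathcal S_n|\qquad\text{for all }n.\tag{9}$$

Next define $\mathcal B_k(\theta)=\{s\in[0,\gamma]^k:\sum s_i\le k\mu(\theta)\}$. Under the product density $f_\theta^{\otimes k}$, the event $k\mu(\theta)-\sqrt k\le\sum s_i\le k\mu(\theta)$ has probability bounded away from zero, by the central limit theorem. On this event the density is at most $e^{-kh(\theta)+\theta\sqrt k}$. Thus

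$$|\mathcal B_k(\theta)|\ge e^{kh(\theta)-O(\sqrt k)}.\tag{10}$$

In case (i) of Lemma 1, set $\theta=\theta^*$ and $\alpha=0$. In case (ii), set $\theta=r$ and choose $\alpha\in[0,1]$ with $\alpha\gamma+(1-\alpha)\mu(r)=\bar s$.

Build a block of $k$ calls as follows. Apply Lemma 2(b) $j=\lfloor\alpha k\rfloor$ times. Then, if $j<k$, apply Lemma 2(a) with $\mathcal B_{k-j}(\theta)$. For each retained state, the delays in the block are at most $\gamma$ and sum to at most $k\bar s$. By (10), the block multiplies $e^{a\sum d_i}|A|$ by at least $e^{kG(a)-O(\sqrt k)}$, where

$$G(a)=\alpha\ln(e^{a\gamma}-1)+(1-\alpha)(\ln a+h(\theta)).$$

The first term is omitted when $\alpha=0$.

The function $G$ is strictly increasing, and we claim that $G(C_0)=0$. In case (i) this is Lemma 1. In case (ii), equations (3) and (4) give

$$e^{r\gamma}-1=e^{r(\gamma-\bar s)},\qquad \ln r+h(r)=r(\mu(r)-\bar s).$$

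Hence $G(r)=r[\alpha\gamma+(1-\alpha)\mu(r)-\bar s]=0$.

For $a>C_0$ we can therefore fix $k$, independently of the scheme, so that each block gains a factor of at least 2. Any window of calls consists of whole blocks and at most two partial blocks. So the concatenated delays are $\sigma$-admissible for $\sigma=2k\bar s$. For this $\sigma$, starting from $A=[-L,L]$ and repeating the block contradicts (8). ∎

### B. Proof of Theorem 2

We use Minkowski's device of replacing a convex set by half its difference body. The volume of that body for a simplex is classical [19].

Rescale time so that $\bar s=1$, and suppose that the worst-case error is finite. For almost every $x$, all the $w_n(x)$ are finite. Otherwise, two distinct states would have their first infinite wait at the same index, with all earlier waits within 1 of each other. Delays of at most 1 would then give them the same receptions forever, and the error would be unbounded.

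Define

$$\mathcal N=\Big\{z\in\mathbb R^k:\ \sum z_i^+\le\sum z_i^-\le k/2\Big\}.$$

Using the symmetry $z\mapsto-z$ and summing over orthants,

$$|\mathcal N|=\frac12\sum_{j=0}^k\binom kj\frac{(k/2)^k}{j!\,(k-j)!}=\frac12\binom{2k}k\frac{(k/2)^k}{k!}=(2e)^{k-o(k)}.$$

Consider a block of $k$ calls with waiting vector $w(x)$, and a set $A$ with $|A|>0$. For $y\in\mathbb R^k$ let $A'(y)=\{x\in A:y-w(x)\in\mathcal N\}$. Then $\int|A'(y)|\,dy=|\mathcal N||A|$. The function

$$q(y)=\prod_{i=1}^k\tfrac29\,e^{-y_i/3-y_i^-}$$

is a probability density on $\mathbb R^k$. So some $y$ satisfies $|A'(y)|\ge|\mathcal N||A|\,q(y)>0$. Since $A'(y)$ is nonempty and $w\ge0$, this $y$ has $\sum y_i^-\le k/2$. With $\tau=k+\sum y_i$, we obtain

$$e^{\tau/3}|A'(y)|\ge|\mathcal N|\big(\tfrac29\big)^ke^{-k/6}|A|=\big(\tfrac49e^{5/6}\big)^{k}e^{-o(k)}|A|.$$

Because $e^{5/6}>9/4$, we can fix $k$ so that the right side is at least $2|A|$.

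Any two states in $A'(y)$ can be confused for a time of at least $\tau$. Write their waiting vectors as $w=y-z$ and $w'=y-z'$. Then

$$\sum(w_i'-w_i)^+\le\sum z_i^++\sum (z_i')^-\le k,$$

and the same holds with $w$ and $w'$ exchanged. Set $d_i=\max\{w_i,w_i'\}$, and then increase $d_k$ until $\sum d_i=k+\min\{\sum w_i,\sum w_i'\}$. Both states produce this output with total delay at most $k$. Moreover $\sum d_i\ge\tau$, because $\sum z_i\le0$ and $\sum z_i'\le0$.

Take $\sigma=2k$ and repeat over $j$ blocks. This is legitimate because the waiting times do not depend on the outputs. We obtain a set $A_j$ and a number $t_j$ with $e^{t_j/3}|A_j|\ge2^{j+1}L$. Any two points of $A_j$ share an admissible history of duration at least $t_j$. Choose two that are at least $|A_j|/2$ apart. Since $a\ge1/3$, their trajectories end at least $2^jL$ apart with the same estimate. Letting $j\to\infty$ gives a contradiction. ∎

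### C. Proof of Theorem 3

We first construct the distribution of the waiting times.

**Lemma 3.** *Let $R>0$ and $g:[0,\infty)\to[0,\infty)$. Suppose that $g(0)>0$, that $e^{Rs}g(s)$ is nonincreasing, and that $R\int_0^\infty g<1$. Then there is a probability distribution $P$ on a finite subset of $(0,\infty)$ such that*

$$\sum_{w\le d}P(w)\,g(d-w)\le e^{-Rd}\qquad\text{for all }d\ge0.\tag{11}$$

*Proof.* Put $Q(s)=e^{Rs}g(s)$ and fix $\delta>0$. Define $u_1,u_2,\dots$ by the renewal equations

$$\sum_{i=1}^ju_i\,Q((j-i)\delta)=1\qquad(j\ge1).$$

Then $u_1>0$. Subtracting consecutive equations gives

$$u_jQ(0)=\sum_{i<j}u_i\big[Q((j-1-i)\delta)-Q((j-i)\delta)\big],$$

so all $u_j\ge0$ by induction.

Place mass $u_ie^{-Ri\delta}$ at the point $i\delta$. For $d\in[j\delta,(j+1)\delta)$, the left side of (11) is then $e^{-Rd}\sum_{i\le j}u_iQ(d-i\delta)$, which is at most $e^{-Rd}$.

Multiply the $j$th renewal equation by $e^{-Rj\delta}$ and sum over $j$. This shows that the total mass is

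$$\Big[(e^{R\delta}-1)\sum_{j\ge0}g(j\delta)\Big]^{-1}.$$

Since $g$ is nonincreasing, this tends to $(R\int g)^{-1}>1$ as $\delta\to0$. Take $\delta$ small, keep finitely many atoms of total mass at least one, and normalize. ∎

By (5), Lemma 3 applies to $g(s)=e^{\theta(\bar s-s)}\mathbf 1\{s\le\gamma\}$. Let $F$ be the distribution function of the resulting $P$, and let $w_{\min}$ and $w_{\max}$ be its extreme atoms.

*Shared state.* At time $\mathcal T_n$ both ends hold a number $\ell_n$ and a nonincreasing function $\psi_n:[0,\infty)\to[0,1]$ with bounded support. Write

$$M_n=\int_0^\infty\psi_n,\qquad Y_n=X_e(\mathcal T_n)-\ell_n.$$

Initially $\ell_0=-L$ and $\psi_0=\mathbf 1_{[0,2L]}$. We shall maintain

$$Y_n\ge0,\qquad\psi_n(Y_n)\ge e^{-\theta Z_n}.\tag{12}$$

*Encoding.* Let $\chi_n(y)$ be the smallest atom $w$ of $P$ with $\int_y^\infty\psi_n\le M_nF(w)$. The sensor waits $W_{n+1}=\chi_n(Y_n)$.

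The map $\chi_n$ is nonincreasing. For $d\ge w_{\min}$, continuity of the tail integral gives

$$\{y:\chi_n(y)\le d\}=[c_n(d),\infty),\qquad\int_{c_n(d)}^\infty\psi_n=M_nF(d),$$

for some $c_n(d)\ge0$. Thus $\chi_n$ carries the measure $\psi_n(y)\,dy$ to $M_nP$.

*Update.* On observing $D=D_{n+1}$, put $c=c_n(D)$ and $\Delta=v(e^{aD}-1)/a$. Define

$$\tilde\psi(y)=\min\{1,\ \psi_n(y)\,g(D-\chi_n(y))\}\qquad(y\ge c),\tag{13}$$

$$\ell_{n+1}=e^{aD}(\ell_n+c)-\Delta,\qquad\psi_{n+1}(y)=\tilde\psi\big(c+e^{-aD}(y-2\Delta)^+\big).$$

The implied delay $D-\chi_n(y)$ is nondecreasing in $y$, and $g$ is nonincreasing. Hence $\tilde\psi$ and $\psi_{n+1}$ are nonincreasing.

*The invariant.* Since $W_{n+1}\le D$, we have $Y_n\ge c$. The dynamics give

$$Y_{n+1}=e^{aD}(Y_n-c)+\xi\qquad\text{for some }\xi\in[0,2\Delta].$$

Therefore $Y_{n+1}\ge0$ and $c+e^{-aD}(Y_{n+1}-2\Delta)^+\le Y_n$. By monotonicity,

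$$\psi_{n+1}(Y_{n+1})\ge\tilde\psi(Y_n)\ge\min\{1,e^{-\theta(Z_n+S_{n+1}-\bar s)}\}=e^{-\theta Z_{n+1}}.$$

This proves (12).

*The mass.* We have $M_{n+1}=2\Delta\,\tilde\psi(c)+e^{aD}\int_c^\infty\tilde\psi$. By (11), the last integral is at most $M_ne^{-RD}$. Also $\tilde\psi(c)\le e^{\theta(\bar s+w_{\max}-D)}$ and $\Delta\le ve^{aD}/a$. Since $\theta>a$,

$$M_{n+1}\le e^{-(R-a)D}M_n+\frac{2v}{a}e^{\theta(\bar s+w_{\max})}.$$

Every $D$ is at least $w_{\min}$, so summing a geometric series gives

$$M_n\le2Le^{-(R-a)\mathcal T_n}+K_1v,\qquad K_1=\frac{2e^{\theta(\bar s+w_{\max})}}{a\,(1-e^{-(R-a)w_{\min}})}.$$

*The error.* Because $\psi_n$ is nonincreasing, $Y_n\psi_n(Y_n)\le M_n$. With (12), this gives $Y_n\le M_ne^{\theta Z_n}$.

For $t=\mathcal T_n+u<\mathcal T_{n+1}$ with $u\ge0$, set $\hat X_e(t)=e^{au}\ell_n$. Using $a<R\le\theta$,

$$|X_e(t)-\hat X_e(t)|\le e^{au}\Big(Y_n+\frac va\Big)\le e^{\theta(u+Z_n)}\Big(2Le^{-(R-a)t}+\big(K_1+\tfrac1a\big)v\Big).$$

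Finally, $u+Z_n\le w_{\max}+S_{n+1}+Z_n\le w_{\max}+\bar s+Z_{n+1}$. This proves (6).

The truncation at 1 in (13) was needed only to bound the term $2\Delta\tilde\psi(c)$. If $v=0$ we may omit it, and the same argument gives (12) and (6) with $\tilde Z_n$. ∎

**Remark 2.** Each $\psi_n$ is a step function, and an update adds at most as many steps as $P$ has atoms. The $n$th update therefore takes $O(n)$ operations on real numbers.

### D. Proof of Corollary 2

A *zero-error code of duration $\tau$* starts on an idle line at an agreed time. For every $\sigma$-admissible sequence, all its calls are received within time $\tau$ and its message is decoded correctly. It may use the acknowledgments. The next lemma is the usual quantization argument, as in [20].

**Lemma 4.** *Fix $\sigma$, $R>H$ and $c>0$. Suppose that for every large $\tau$ there is a zero-error code of duration $\tau$ with at least $ce^{R\tau}$ messages. Then $J(\sigma)<\infty$.*

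*Proof.* Let $\mathbb B$ be the unit ball. The ellipsoid $e^{\mathbf A\tau}\mathbb B$ can be covered by $e^{H\tau+o(\tau)}$ balls of radius $1/2$. Fix $\tau$ so that this number is at most $ce^{R\tau}$. Let $\Delta$ bound the effect of the disturbance over time $\tau$, and let $\rho=\max\{L,2\Delta\}$.

Set $\xi_0=0$, and suppose that $|X_e(j\tau)-\xi_j|\le\rho$. Scaling the cover gives a cover of $e^{\mathbf A\tau}(\xi_j+\rho\mathbb B)$ by balls of radius $\rho/2$. One of their centers, $\xi_{j+1}$, lies within $\rho$ of $X_e((j+1)\tau)$. The sensor sends its index during the following period.

At each time $t$ the controller thus knows some $\xi_j$ with $0\le t-j\tau\le2\tau$. The estimate $\hat X_e(t)=e^{\mathbf A(t-j\tau)}\xi_j$ has uniformly bounded error. Choose $\mathbf K$ so that $\mathbf A-\mathbf{BK}$ is Hurwitz, and apply $U=-\mathbf K(\hat X_e+\zeta)$. The closed loop is a stable linear system with bounded input. ∎

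Suppose that $H<R<C_0$. Choose $\theta\ge R$ with $Rm(\theta)<1$. Run the scheme of Appendix C on a fictitious undisturbed scalar plant with $L=1$ and any $a\in(0,R)$. The first reception after a time $T$ occurs by $T+w_{\max}+\bar s+\sigma$. By then the initial state is known to within

$$e^{-a\mathcal T_n}M_ne^{\theta Z_n}\le2e^{\theta\sigma-RT}.$$

Taking equally spaced initial states as messages gives the codes required by Lemma 4.

If $H>C_0$, restrict $X(0)$ to the ball of radius $L$ in the strictly unstable subspace of $\mathbf A$. On that subspace distinct trajectories diverge, and volume grows by the factor $e^{Ht}$. So (8) holds with $H$ in place of $a$ and another finite constant on the right. The rest of the proof of Theorem 1 is unchanged. ∎

### E. Proof of Theorem 6

Taking $\hat X_e=-\zeta$ in (9) gives

$$J(\sigma)\ge La^n|\mathcal S_n|\qquad\text{for all }n.\tag{14}$$

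*Part (a).* For $\theta\in(\theta_a,1/\bar s)$ we have $a<1/m(\theta)<\theta$, so (5) can be met. Theorem 5 then gives $\limsup\sigma^{-1}\ln J(\sigma)\le\theta_a$.

For the lower bound, put $\delta=1/\theta_a-\bar s>0$. Fix $\eta\in(0,1/3)$ and let $n=\lfloor(1-2\eta)\sigma/\delta\rfloor$. Draw $s_1,\dots,s_n$ i.i.d. exponential with rate $\theta_a$. By Kolmogorov's maximal inequality, for large $\sigma$ the event

$$\Big|\sum_{i\le k}(s_i-\bar s)-k\delta\Big|\le\eta\sigma\quad\text{for all }k\le n$$

has probability at least $1/2$. On this event every window exceeds its budget by at most $n\delta+2\eta\sigma\le\sigma$, so the sequence is admissible. Its density there is

$$\theta_a^ne^{-\theta_a\sum s_i}=a^ne^{-\theta_a\sum(s_i-\bar s)}\le a^ne^{-\theta_a(n\delta-\eta\sigma)}.$$

Thus $a^n|\mathcal S_n|\ge\frac12e^{\theta_a(n\delta-\eta\sigma)}$. By (14), $\liminf\sigma^{-1}\ln J(\sigma)\ge(1-3\eta)\theta_a$. Now let $\eta\to0$.

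*Part (b).* We use a transfer operator for the volume, as in [17], and an exponential-times-sine test function of the kind used in [18].

Rescale time so that $\bar s=1$. Call $y=\sigma-Z\in[0,\sigma]$ the *credit*. With credit $y$, the next delay may be any $s\in[0,y+1]$, and the credit then becomes $\min\{\sigma,y+1-s\}$. Let

$$\varphi(y)=e^{y\omega\cot\omega}\sin(\omega(y+1)).$$

Differentiation gives $\varphi'(y)=\Gamma(\omega)\varphi(y+1)$. Since $\varphi(-1)=0$,

$$\int_0^{y+1}\varphi(u)\,du=\frac{\varphi(y)}{\Gamma(\omega)}.\tag{15}$$

*Necessity.* Take $\omega=\pi/(\sigma+1)$. Then $\varphi\ge0$ on $[0,\sigma]$, $\varphi(\sigma)=0$, and $\varphi\le0$ on $[\sigma,\sigma+1]$. So $\varphi(\min\{u,\sigma\})\ge\varphi(u)$ on $[0,\sigma+1]$.

Let $\Omega_n(y)$ be the volume of the sequences of length $n$ allowed from credit $y$. Then

$$\Omega_0=1,\qquad\Omega_{n+1}(y)=\int_0^{y+1}\Omega_n(\min\{u,\sigma\})\,du.$$

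By (15) and induction, $\Omega_n\ge c\,\Gamma(\omega)^{-n}\varphi$ on $[0,\sigma]$, where $c=1/\max_{[0,\sigma]}\varphi$. Hence

$$|\mathcal S_n|=\Omega_n(\sigma)\ge\Omega_n(0)\ge c\,\Gamma(\omega)^{-n}\sin\omega.$$

If $a>\Gamma(\omega)$, then (14) gives $J(\sigma)=\infty$.

*Sufficiency.* Take $\omega=\pi/(\sigma+4)\le\pi/4$. On $[0,\sigma+1]$ we have $\varphi>0$ and

$$\frac{\varphi'}{\varphi}\ge\omega(\cot\omega-\cot2\omega)=\frac{\omega}{\sin2\omega}\ge\Gamma(\omega).\tag{16}$$

The last step uses $2\cos\omega<e^{\pi/4}\le e^{\omega\cot\omega}$.

Let $a<R<\Gamma(\omega)$, and choose $\eta>0$ with $(1+\eta)R<\Gamma(\omega)$. Take a finite grid $\mathcal Y\subset[0,\sigma]$ that contains $\sigma$. Write $\lceil u\rceil_{\mathcal Y}$ for the least grid point not below $\min\{u,\sigma\}$. Make the grid so fine that $\varphi(\lceil u\rceil_{\mathcal Y})\le(1+\eta)\varphi(u)$ on $[0,\sigma+1]$. For $y\in\mathcal Y$ put

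$$g_y(s)=(1+\eta)\frac{\varphi(y+1-s)}{\varphi(y)}\mathbf 1\{s\le y+1\}.$$

By (15) and (16), Lemma 3 applies to $g_y$ and yields a distribution $P_y$.

We now build a zero-error code by list reduction, an idea due to Ahlswede [15]. Start with $\lceil e^{RT}\rceil$ live messages, each labeled with credit $\sigma$. Each round has two steps.

1. If $n_y$ live messages have label $y$, assign them waiting times by a fixed rule so that each atom $w$ of $P_y$ is used at most $\lceil n_yP_y(w)\rceil$ times. The sensor uses the waiting time of the true message.
2. When $D$ is observed, a message with label $y$ and waiting time $w$ stays live if $0\le D-w\le y+1$. Its new label is $\lceil y+1-(D-w)\rceil_{\mathcal Y}$.

By induction, the label of the true message is never below the actual credit, so that message stays live.

Let $\Psi=\sum_yn_y\varphi(y)$. By (11), its value after a round is at most

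$$\sum_y\varphi(y)\sum_{w\le D}\big(n_yP_y(w)+1\big)g_y(D-w)\le e^{-RD}\Psi+c_1.$$

Here $w$ runs over the atoms of $P_y$, and $c_1$ does not depend on $T$. All the $D$ lie in a fixed compact subset of $(0,\infty)$. So at the first reception after time $T$, the sum $\Psi$ is bounded independently of $T$.

Each live message contributes at least $\varphi(0)>0$ to $\Psi$, so the number of live messages is bounded as well. If the true message is the $j$th of them, the sensor places one last call after waiting $j(\sigma+2)$. No delay exceeds $\sigma+1$, so this call identifies $j$.

The code has duration $T+O(1)$, and Lemma 4 with $H=a$ gives $J(\sigma)<\infty$. ∎
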